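# From bearings to charts: A Whitney theorem for angle-preserving embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Angle-preserving embeddings have been proposed as a way to show local and global structure of high-dimensional data in one picture. We determine when such embeddings exist, for arbitrary finite data and small worst-case error. If every *four* samples can be drawn in the plane or on the sphere with angle error $\delta$, then a simple algorithm draws the whole data set with error $\tilde O(\sqrt\delta)$ in *all angles and all relative distances*. The exponent $1/2$ is optimal. More generally, if the angle matrix at every sample has approximate rank $r$, then $2r-1$ dimensions suffice. This is optimal up to an additive $\log_2 r$, because of a topological obstruction that first appears at $r=3$. Finally, any dimension that can hold the angles of a data set can also hold its distances, while the converse fails. None of the error bounds depends on the number of samples, the number of features, or the range of scales.

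## 1 Introduction

A low-dimensional embedding (LDE) is useful to the extent that what we see in it is true of the data. Popular methods keep either small neighborhoods or the overall layout, but rarely both. It is unclear how much of this conflict is forced by geometry.

Fischer and Ma [1] suggested that the conflict comes from modeling *distances*. Their method Mercat instead fits the *angles* of all triangles on the sphere $\mathbb S^2$. They also found that, on real data, the matrix of cosines of all angles at a sample has low effective rank, which they use to justify subsampling.

Their work raises two basic questions. The first is whether angles really are easier to preserve than distances. The second is what low rank means for the existence of an embedding. It says that each sample can draw its own low-dimensional picture of the data. Can these pictures be merged into one that is right at every scale?

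We answer both questions in the regime of small worst-case error, with no manifold, sampling or noise model. Our **contributions** are (i) a **four-point criterion and an algorithm** for faithful embeddings in two dimensions, (ii) a proof that **angle preservation implies distance preservation** in the same dimension, (iii) a **local-to-global theorem** that turns rank $r$ into an embedding in dimension $2r-1$, and (iv) a **nearly matching topological lower bound**.

## 2 Related Work

Angle losses are studied empirically in [1] and, for labeled data, in [2]. Which systems of angles can be realized exactly is studied in [3, 4], in the tradition of Menger's criterion for isometric embeddings. For distances, Matoušek and Sidiropoulos [5] showed that Menger's criterion has no robust version: a metric space can need large distortion in the plane although all its small subsets embed almost isometrically. Theorem 1 gives a robust criterion for the angles of Euclidean data. Bădoiu et al. [6] use angles as side information for finding a distance-preserving embedding. In Theorem 2, the existence of that embedding is the conclusion.

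Random projections preserve distances [7] and angles [8] in dimension $O(\varepsilon^{-2}\log n)$. For manifolds, the required dimension is bounded in terms of volume and reach [9]. Bounded intrinsic dimension does not remove the dependence on $n$, since the Lang–Plaut problem has a negative answer [10]. We show that low-rank angle matrices do remove it, and that nonlinear maps are needed for this. Related work fits manifolds to sets that are close to flat discs at a fixed scale [11], and fits plane fields to doubling sets [12].

The dimension $2r-1$ mirrors Whitney's immersion theorem [13], and our dimension count is a quantitative general-position argument. Bundle obstructions enter dimension reduction in [14]. Our lower bound uses odd maps of sphere bundles as in [15], together with real Bott manifolds. Davis [16] used these manifolds to realize large dual Stiefel–Whitney classes, and a Catalan count like ours appears in [17]. What is new there is their realization as data with low-rank angles.

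Our integration lemma combines Rockafellar's cycle criterion [18], stopping times along curves in the spirit of Jones [19], and the determinant potential used for linear bandits [20]. Edge vectors that nearly close up on triangles also appear in [21].

## 3 Faithful embeddings from angles

### 3.1 Formal description

Let $X\subset\mathbb R^d$ consist of $n\ge2$ distinct samples. We pad with zero coordinates whenever a larger $d$ is convenient. The *bearing* from $x$ to $y$ is $u_{xy}=(y-x)/|y-x|$, and the *angle matrix* at $x$ is
$$\Theta_x=\big(\langle u_{xy},u_{xz}\rangle\big)_{y,z\ne x}.$$

An embedding is an injective map $g$ from $X$ to $\mathbb R^k$, or to $\mathbb S^k$ with no antipodal images. Its bearing $v_{xy}$ is the unit tangent vector at $g(x)$ that points to $g(y)$. Its *angle error* is
$$\max_{x}\ \max_{y,z\ne x}\ \big|\langle u_{xy},u_{xz}\rangle-\langle v_{xy},v_{xz}\rangle\big|.$$
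As in the implementation of [1], we compare cosines. We take the maximum because small triangles have almost no weight in an average over all triples.

**Objective.** An embedding $f:X\to\mathbb R^k$ is *$\varepsilon$-faithful* if its angle error is at most $\varepsilon$ and
$$(1-\varepsilon)|x-y|\le|f(x)-f(y)|\le(1+\varepsilon)|x-y|\qquad\text{for all }x,y\in X.$$
This controls neighborhoods and densities as well as the global layout. Every injective contraction is $2$-faithful, so in the proofs we may assume that the claimed error is small.

**Angle rank.** We say that $X$ has *angle rank $r$ at tolerance $\delta$* if every $(r+1)\times(r+1)$ principal submatrix of every $\Theta_x$ is entrywise within $\delta$ of a singular matrix. Each of the following implies this:

- Every $\Theta_x$ is entrywise within $\delta$ of a matrix of rank at most $r$.
- Every $r+2$ samples embed in $\mathbb R^r$ or $\mathbb S^r$ with angle error at most $\delta$.

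In particular, the condition is *necessary* for an $r$-dimensional embedding with angle error $\delta$. Throughout, $0<\delta\le1$, and $C$ denotes a universal constant unless stated otherwise.

**Algorithm 1** (planar embedding). *Input:* data $X$ and a slack $\varepsilon_1>0$.

1. Let $e$ be the bearing between two farthest samples, and put $H=I-ee^\top$.
2. For each $x$, choose $y$ maximizing $|Hu_{xy}|$ and set $\nu_x=Hu_{xy}/|Hu_{xy}|$. If the maximum is zero, take any unit vector $\nu_x\perp e$.
3. Sort the samples by $\langle e,x\rangle$. Flip signs so that consecutive vectors $\nu_x$ have nonnegative inner product.
4. Give each arc $x\to y$ the weight $\frac12\langle\nu_x+\nu_y,y-x\rangle+\varepsilon_1|y-x|$. Let $\phi(x)$ be the least weight of a path from a fixed sample to $x$.
5. Return $f(x)=(\langle e,x\rangle,\phi(x))$.

### 3.2 Geometric and computational strategies

**One frame per sample.** Low angle rank means that the bearings from $x$ lie near an $r$-dimensional subspace $E_x$. These subspaces may together span a space of arbitrarily high dimension. We therefore give each sample its own linear map $A_x$ to the target.

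**Coherence.** Two samples must agree on the directions that are visible at the scale of their distance or above. They may disagree on directions that appear only at finer scales. Arranging this agreement is where extra dimensions can be needed.

**Integration.** We then look for $f$ with $f(y)-f(x)\approx A_x(y-x)$ for all pairs. Errors might be expected to add up over the unboundedly many scales in the data. They do not, because zooming in on one sample can reveal a substantially new direction only $O(r\log(e/\delta))$ times.

### 3.3 Theoretical guarantees

Our first result covers the setting of [1].

**Theorem 1 (Four points decide).** *If $X$ has angle rank $2$ at tolerance $\delta$, then it has an $\varepsilon$-faithful embedding in $\mathbb R^2$ with*
$$\varepsilon=C\sqrt\delta\,\log^{3/2}(e/\delta).$$
*For $\delta$ below a universal constant, Algorithm 1 with a slack of this order finds it in $O(n^2d+n^3)$ operations. The exponent $1/2$ cannot be increased.*

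Shrinking the output and placing it on $\mathbb S^2$ gives the same guarantee on the sphere, with distances preserved up to a common factor. So whenever the angles can be drawn accurately in two dimensions, even just four samples at a time, there is no trade-off between local and global structure.

Our next result compares angles with distances in every dimension.

**Theorem 2 (Angles imply distances).** *If $g:X\to\mathbb R^k$ has angle error at most $\delta$, then there is an $\varepsilon$-faithful embedding $f:X\to\mathbb R^k$ with*
$$\varepsilon=Ck^3\sqrt\delta\,\log^{3/2}(e/\delta).$$
*Moreover, every bearing of $f$ is within $\varepsilon$ of the corresponding bearing of $g$.*

The map $g$ itself may distort distances arbitrarily. The theorem says that this distortion can always be repaired. We now drop the assumption that any embedding is given.

**Theorem 3 (Local-to-global embedding).** *For every $r\ge1$ there are $C_r,\gamma_r>0$ such that every $X$ of angle rank $r$ at tolerance $\delta$ has a $C_r\delta^{\gamma_r}$-faithful embedding in $\mathbb R^{2r-1}$.*

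The factor two cannot be avoided. Let $\alpha(q)$ be the number of ones in the binary expansion of $q$, so that $\alpha(r-1)\le\log_2r$.

**Theorem 4 (Topological barrier).** *For all $r\ge2$, $N\ge2$ and $\delta>0$ there is a finite data set $X$ with the following properties.*

1. *Every $\Theta_x$ is entrywise within $\delta$ of a matrix of rank at most $r$.*
2. *Every subset of at most $N$ samples has a $\delta$-faithful embedding in $\mathbb R^r$.*
3. *Every embedding of $X$ in $\mathbb R^k$ with angle error at most $1/100$ has $k\ge2r-1-\alpha(r-1)$.*

The least dimension that can replace $2r-1$ in Theorem 3 is thus $2r-O(\log r)$. The lower bound exceeds $r$ for all $r\ge3$. The plane is therefore the highest dimension in which Theorem 1 holds, even if four is replaced by any larger number of samples.

## 4 Examples

Below, $e_0,e_1,\dots$ are orthonormal and $t>0$ is sufficiently small. We use that $\Theta_x$ is within $\eta^2$ of rank $r$ if the bearings from $x$ are within $\eta$ of an $r$-dimensional subspace.

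**The square root is necessary.** For small $\eta$, take the six samples
$$p_\pm=\pm e_0+\eta e_1,\quad x=0,\quad x'=t^2e_1,\quad y=te_0,\quad y'=y+t^2e_2.$$
The bearings from $y$ and $y'$ are within $\eta+O(t)$ of $\operatorname{span}(e_0,e_2)$. All others are within $O(t)$ of $\operatorname{span}(e_0,e_1)$. So the angle rank is $2$ at tolerance $2\eta^2$.

Consider an $\varepsilon$-faithful planar embedding with $\varepsilon\le1/10$. The vectors $w_\pm=v_{yp_+}\pm v_{yp_-}$ are orthogonal, $|w_-|\ge1$, and $|\langle v_{yy'},w_\pm\rangle|\le2\varepsilon$. In the plane this forces $|w_+|\le3\varepsilon$. But $v_{xp_\pm}=v_{yp_\pm}+O(t)$, so $\langle v_{xx'},w_+\rangle\ge\eta-2\varepsilon$. Hence $\varepsilon\ge\eta/5$, which proves the last claim of Theorem 1.

**Linear methods fail.** Let $\{\xi_j\}$ be a $\frac1{10}$-net, of size at most $21^m$, of the unit sphere in $\operatorname{span}(e_1,\dots,e_m)$. The union of the triangles $\{je_0,\ (j+t)e_0,\ je_0+t\xi_j\}$ has angle rank $2$ at tolerance $O(t^2)$. Algorithm 1 draws it almost perfectly.

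A linear map $A$ with angle error at most $1/100$ must keep these triangles nearly isosceles, so $\frac12\le|A\xi_j|/|Ae_0|\le2$ for all $j$. By the net property, $A$ is injective on $\operatorname{span}(e_1,\dots,e_m)$. It therefore needs $\Omega(\log n)$ dimensions.

**Distances do not imply angles.** On $X=\{0\}\cup\{t^je_j:1\le j<n\}$, the map $x\mapsto|x|$ to the line preserves distances up to a factor $1+O(t)$. Yet $\Theta_0=I$. By a packing argument, angle error $1/2$ already requires $\log_3(n-1)$ dimensions.

**A conflict in three dimensions.** For $r=3$, the data in Theorem 4 is a dense sample of a thin Klein bottle around a circle. Every sample sees an essentially three-dimensional data set, but no picture in $\mathbb R^3$ has small angle error.

## 5 Discussion and Conclusion

The rank of the angle matrices determines the dimension needed for a faithful LDE, up to an asymptotically sharp factor of two. At high accuracy, passing from distances to angles never saves dimensions. What angles offer is a criterion that can be checked on a few samples at a time and, in the plane, a direct algorithm.

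Our upper bounds concern small worst-case error. They do not describe the minimizers of the averaged Mercat loss, or data whose best embedding has large error. The exponent $\gamma_r$ from our proof decays quickly with $r$. For $r\ge3$, the exact optimal dimension between $2r-1-\alpha(r-1)$ and $2r-1$ remains open.

## A Algorithm

Write $P_F$ for the orthogonal projection onto a subspace $F$, and $P_F^\perp=I-P_F$. For a matrix $M$, let $\|M\|$ be the operator norm, $\|M\|_{\rm HS}$ the Hilbert–Schmidt norm, and $|M|=(M^\top M)^{1/2}$.

### A.1 From angle rank to subspaces

Call $X$ *$(r,\eta)$-flat* if for every $x\in X$ there is an $r$-dimensional subspace $E_x$ with $\operatorname{dist}(u_{xy},E_x)\le\eta$ for all $y\ne x$.

**Lemma 1.** *If $X$ has angle rank $r$ at tolerance $\delta$, then it is $(r,(r+1)\sqrt\delta)$-flat.*

*Proof.* Fix $x$. We may assume that its bearings span more than $r$ dimensions. Choose bearings $u_1,\dots,u_r$ spanning a parallelepiped of maximal volume $V>0$, and let $E_x$ be their span.

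Let $u_0$ be another bearing. The Gram matrix of $u_0,\dots,u_r$ is within $\delta$ of a matrix with a null vector $c$, normalized so that $\|c\|_\infty=|c_j|=1$. Thus $|\sum_i c_iu_i|^2\le(r+1)^2\delta$, and $u_j$ is within $(r+1)\sqrt\delta$ of the span of the other $r$ vectors. By maximality, the volume spanned by $u_0,\dots,u_r$ is at most $(r+1)\sqrt\delta\,V$. This volume also equals $\operatorname{dist}(u_0,E_x)V$. ∎

The directions visible from $x$ at scale $s\ge0$ or above are recorded by
$$K(x,s)=\left\{\frac{z-w}{2s+|z-x|+|w-x|}:z\ne w\in X\right\},\qquad \|L\|_{x,s}=\max_{v\in K(x,s)}|Lv|,$$
where $L$ is a linear map. The set $K(x,s)$ is symmetric and lies in the unit ball. The seminorm is continuous and nonincreasing in $s$, and it satisfies
$$\|L\|_{y,s+|x-y|}\le\|L\|_{x,s},\qquad \|L\|_{x,s}\le\frac{s'}{s}\|L\|_{x,s'}\quad(0<s\le s').\tag{1}$$
The first inequality also holds for $s=0$. Flatness gives $\|P_{E_x}^\perp\|_{x,0}\le\eta$.

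### A.2 From frames to coordinates

A *$\kappa$-frame field in $\mathbb R^k$* is a family of linear maps $A_x:\mathbb R^d\to\mathbb R^k$ such that, for all $x\ne y$,
$$\|A_x\|\le1,\qquad|A_xu_{xy}|\ge1-\kappa,\qquad\|A_x-A_y\|_{x,|x-y|}\le\kappa.$$

**Lemma 2.** *Let $0<\kappa\le1$, let $X$ be $(r,\kappa)$-flat, and let $(A_x)$ be a $\kappa$-frame field in $\mathbb R^k$. Put $\varepsilon=C\sqrt k\,\kappa\,(r\log(e/\kappa))^{3/2}$. Then there is $f:X\to\mathbb R^k$ with*
$$|f(y)-f(x)-A_x(y-x)|\le\varepsilon|y-x|\qquad\text{for all }x,y.\tag{2}$$
*If $\varepsilon<1/2$, then $f$ is $8\varepsilon$-faithful, and its bearings are within $3\varepsilon$ of the vectors $A_xu_{xy}$.*

*Proof.* We construct one coordinate at a time. Let $a_x^\top$ be a fixed row of $A_x$, and put $\omega(x,y)=\frac12\langle a_x+a_y,y-x\rangle$. This is antisymmetric and differs from $\langle a_x,y-x\rangle$ by at most $\frac32\kappa|y-x|$. We claim that every closed polygon with vertices $x_j\in X$ and length $\ell$ satisfies
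$$\Big|\sum_j\omega(x_j,x_{j+1})\Big|\le\varepsilon_1\ell,\qquad\varepsilon_1=C\kappa\,(r\log(e/\kappa))^{3/2}.\tag{3}$$

Given (3), the arc weights $\omega(x,y)+\varepsilon_1|y-x|$ have no negative cycle. The shortest-path potential $\phi$ then satisfies $\phi(y)-\phi(x)\le\omega(x,y)+\varepsilon_1|y-x|$. Exchanging $x$ and $y$ gives the matching lower bound, and (2) follows.

**Step 1: a local estimate.** Parametrize the polygon by arc length, $\gamma:[0,\ell]\to\mathbb R^d$. Let $x(t)$ be the vertex visited at the time nearest to $t$, and put $a(t)=a_{x(t)}$. For an interval $J$, let $T_J$ be the mean of $\gamma'$ on $J$. Put $\beta=76\kappa$. If $I\subseteq[0,\ell]$ is a closed dyadic interval, $J$ is one of its halves, and $t,t'\in I$, then
$$|\langle a(t)-a(t'),T_J\rangle|\le\beta,\qquad\operatorname{dist}(T_J,E_{x(t)})\le\beta.\tag{4}$$

To see this, write $x=x(t)$ and $y=x(t')$. If no vertex is visited during $I$, then $T_J$ is the direction of one edge, and $x,y$ are among its endpoints. In that case (4) is immediate.

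Otherwise $|x-y|\le3|I|$, and $\gamma(I)$ lies within $2|I|$ of $x$. Both $L=(a_x-a_y)^\top$ and $L=P_{E_x}^\perp$ then satisfy $\|L\|_{x,3|I|}\le\kappa$. For $p\in I$, write $\gamma(p)=z+\mu(w-z)$, where $zw$ is an edge, $z$ is visited during $I$, $0\le\mu\le1$, and $\mu|w-z|\le|I|$. Then
$$|L(\gamma(p)-x)|\le8\kappa|I|+\mu\kappa\big(10|I|+|w-z|\big)\le19\kappa|I|.$$
Applying this at the two endpoints of $J$ gives (4).

**Step 2: few directions are new.** Call a vector $v$ *new* relative to a possibly empty list $v_1,\dots,v_m$ if
$$\min_{c\in\mathbb R^m}\Big(\big|v-\textstyle\sum_ic_iv_i\big|^2+\beta^2|c|^2\Big)>3\beta^2.$$
Go down the dyadic tree. Mark $I$ if, for one of its halves $J$, the vector $T_J$ is new relative to the labels of the marked strict ancestors of $I$. In that case label $I$ by one such $T_J$.

Let $V=[v_1\cdots v_m]$ hold the first $m$ labels along a branch, and let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Each vector $(v_j/\beta,e_j)$ has squared distance greater than $4$ from the span of the previous ones. Hence $\det(I_m+\beta^{-2}V^\top V)\ge4^m$.

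The eigenvalues of $V^\top V$ sum to at most $m$. By (4), all these labels are within $\beta$ of one $r$-dimensional subspace, so the eigenvalues after the $r$ largest sum to at most $m\beta^2$. Therefore
$$4^m\le\Big(1+\frac m{r\beta^2}\Big)^r\exp(m).$$
It follows that $m\le m_0:=Cr\log(e/\kappa)$.

Let $I^*$ be the smallest marked interval containing $I$, or $[0,\ell]$ if there is none. For each half $J$ of $I$ and all $t,t'\in I^*$, we have
$$|\langle a(t)-a(t'),T_J\rangle|\le\beta':=\sqrt3\,\beta(\sqrt{m_0}+2).\tag{5}$$
If $I$ is marked, this follows from (4). Otherwise $T_J=\sum_i c_iv_i+w$ with $|c|\le\sqrt3$ and $|w|\le\sqrt3\beta$. Each $v_i$ labels an interval containing $I^*$, so (4) applies to it, and (5) follows. By averaging, (5) also holds for $T_I$.

**Step 3: telescoping.** For almost every $t$, let $I_j(t)$ be the dyadic interval of generation $j$ containing $t$. Put $T_j(t)=T_{I_j(t)}$, and let $b_j(t)$ be the value of $a$ at the midpoint of $I_j(t)^*$. Since $b_j$ is constant on intervals of generation $j$, we have $\int\langle b_j,T_{j+1}-T_j\rangle=0$. Since the polygon is closed, $T_0=0$. Thus
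$$\int\langle a,T_q\rangle=\int\sum_{j<q}\langle a-b_j,T_{j+1}-T_j\rangle.$$
For fixed $t$, the indices split into at most $m_0+1$ runs on which $I_j(t)^*$ is constant. The sum over each run telescopes, and by (5) its absolute value is at most $2\beta'$.

As $q\to\infty$, the left side tends to $\int\langle a,\gamma'\rangle=\sum_j\omega(x_j,x_{j+1})$. This proves (3) with $\varepsilon_1=2(m_0+1)\beta'$.

**Step 4: faithfulness.** We may take $\varepsilon\ge\kappa$. By (2), distances change by a factor in $[1-2\varepsilon,1+\varepsilon]$, and each bearing is within $3\varepsilon$ of $A_xu_{xy}$. The positive semidefinite form $I-A_x^\top A_x$ is at most $2\kappa$ on each $u_{xy}$. By Cauchy–Schwarz, $A_x$ changes the entries of $\Theta_x$ by at most $2\kappa$. The angle error is therefore at most $8\varepsilon$. ∎

## B Theory

### B.1 Proof of Theorem 1

By Lemma 1, $X$ is $(2,\eta)$-flat with $\eta=3\sqrt\delta$. Put $\theta=60\eta$, and assume $\theta\le1/4$. We use the notation of Algorithm 1, and write $F_x=\operatorname{span}(e,\nu_x)$.

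**The planes $F_x$ fit the data.** Since $e$ comes from a farthest pair, $\operatorname{dist}(e,E_x)\le2\eta$. Let $e'$ be the normalized projection of $e$ onto $E_x$, and complete it to an orthonormal basis $e',m$ of $E_x$. Then $m\perp e$ and $|He'|\le2\eta$. So $\operatorname{dist}(Hu,\mathbb Rm)\le3\eta$ for every bearing $u$ from $x$.

For the bearing $u^*$ chosen in step 2 of the algorithm, this gives $|Hu^*|\sin\angle(m,\nu_x)\le3\eta$. As $|Hu|\le|Hu^*|$, we get $\operatorname{dist}(Hu,\mathbb R\nu_x)\le6\eta$ for all $u$. Hence
$$\|P_{F_x}^\perp\|_{x,0}\le6\eta.\tag{6}$$

**The signs are coherent.** Fix $x\ne y$ and put $s=|x-y|$. We show that $\|(\nu_x-\nu_y)^\top\|_{x,s}\le2\theta$. This is clear if $\|H\|_{x,s}\le\theta$. Otherwise there is $\rho>s$ with $\|H\|_{x,\rho}=\theta$. Choose $v\in K(x,\rho)$ with $|Hv|=\theta$.

Let $z$ lie between $x$ and $y$ in the sorted order, endpoints included. Then
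$$|z-x|\le s+|H(z-x)|\le\rho+\theta(2\rho+|z-x|),$$
so $|z-x|\le2\rho$. By (1) and (6), $\operatorname{dist}(Hv,\mathbb R\nu_z)\le12\eta=|Hv|/5$. Thus $\nu_z$ makes an angle less than $\pi/4$ with $Hv$ or with $-Hv$. The sign rule forces the same alternative for all these $z$. In particular, $\langle\nu_x,\nu_y\rangle>0$.

For $w\in K(x,s)$, (1) and (6) give $|P_{F_x}w-P_{F_y}w|\le12\eta$, that is,
$$|\langle\nu_x,w\rangle\nu_x-\langle\nu_y,w\rangle\nu_y|\le12\eta.$$
Taking the inner product with $\nu_x+\nu_y$ yields $(1+\langle\nu_x,\nu_y\rangle)|\langle\nu_x-\nu_y,w\rangle|\le24\eta$, which proves the claim.

The matrices with rows $e^\top$ and $\nu_x^\top$ therefore form a $2\theta$-frame field. The first row integrates exactly to $\langle e,x\rangle$. For the second row, the algorithm computes the potential from the proof of Lemma 2. That lemma gives the error bound, and the Bellman–Ford algorithm gives the running time. Sharpness was shown in Section 4. ∎

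### B.2 Proof of Theorem 2

By Lemma 1, $X$ is $(k,(k+1)\sqrt\delta)$-flat. Fix $x$, and let $l\le k$ be the dimension spanned by the bearings $v_{xy}$ of $g$. Choose $l$ of them with maximal volume as the columns of $V$. Let $U$ hold the corresponding bearings of $X$.

By Cramer's rule, each $v_{xy}$ equals $Vc$ for some $c$ with $\|c\|_\infty\le1$. Comparing Gram matrices gives $|u_{xy}-Uc|\le(k+1)\sqrt\delta$.

Write $U=W_1|U|$ and $V=W_2|V|$, where $W_1,W_2$ have orthonormal columns. Set $A_x=W_2W_1^\top$. Positive semidefinite matrices satisfy $\|S^{1/2}-T^{1/2}\|\le\|S-T\|^{1/2}$ [22, Theorem X.1.1], so $\|A_xU-V\|\le\sqrt{k\delta}$. It follows that
$$|A_xu_{xy}-v_{xy}|\le(2k+1)\sqrt\delta\qquad\text{for all }y\ne x.\tag{7}$$

Put $D(x,y)=|y-x|v_{xy}$ and $D(x,x)=0$, so that $D$ is antisymmetric. Any two sides of a triangle share a vertex. Expanding the square and comparing with the corresponding triangle in $X$ therefore gives
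$$|D(x,w)+D(w,z)+D(z,x)|\le\sqrt\delta\,\big(|w-x|+|z-w|+|x-z|\big).$$
Together with (7), this implies
$$|A_x(z-w)-D(w,z)|\le(2k+3)\sqrt\delta\,\big(|z-x|+|w-x|\big).$$
The same bound holds at any other sample $y$. Subtracting gives $\|A_x-A_y\|_{x,|x-y|}\le10k\sqrt\delta$. Hence $(A_x)$ is a $10k\sqrt\delta$-frame field. Lemma 2 with $r=k$, together with (7), proves the theorem. ∎

### B.3 Proof of Theorem 3

Put $k=2r-1$. In this proof, $C$ may depend on $r$. For $\lambda>0$ define
$$a_1=1,\qquad\tau_i=\lambda a_i^k,\qquad a_{i+1}=\lambda\tau_i\quad(1\le i\le r),\qquad\theta=\lambda a_{r+1}.$$
These are powers of $\lambda$ whose exponents depend only on $r$. Choose $\lambda$ so that $\theta^{r+1}=(r+1)\sqrt\delta$. We may assume that $\lambda$ is small in terms of $r$. By Lemma 1, $X$ is $(r,\theta^{r+1})$-flat. By Lemma 2, it suffices to construct a $C\lambda$-frame field in $\mathbb R^k$.

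**Step 1: the scales at which directions appear.** For $1\le i\le r+1$, let
$$\sigma_i(x,s)=\min_{\dim F=i-1}\|P_F^\perp\|_{x,s},$$
$$\rho_i(x)=\min\{s\ge0:\sigma_j(x,s)\le\theta^j\text{ for all }i\le j\le r+1\}.$$
Each $\sigma_i(x,\cdot)$ is continuous, nonincreasing, and tends to zero. Thus $\rho_1\ge\dots\ge\rho_{r+1}=0$. Also $\rho_1>0$, since $\sigma_1(x,0)=1$. By (1), each $\rho_i$ is $1$-Lipschitz. For $0\le i\le r$, choose an $i$-dimensional subspace $F_i(x)$ with
$$\|P_{F_i(x)}^\perp\|_{x,\rho_{i+1}(x)}\le\theta^{i+1}.\tag{8}$$

For $1\le i\le r$, let $X_i=\{x:\rho_i(x)>\rho_{i+1}(x)\}$. By continuity, $\sigma_i(b,\rho_i(b))=\theta^i$ for $b\in X_i$. We claim that
$$\|P_{F_l(x)}^\perp P_{F_i(b)}\|\le6\theta\qquad\text{if }b\in X_i,\ \ |x-b|\le\rho_i(b)/2,\ \ i\le l\le r.\tag{9}$$

Write $F=F_i(b)$ and $K=K(b,\rho_i(b))$. By (8), $K$ is within $\theta^{i+1}$ of $F$. For a unit vector $\xi\in F$, testing $\sigma_i$ with $F\cap\xi^\perp$ shows that
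$$\max_{v\in K}\langle\xi,v\rangle\ge\theta^i-\theta^{i+1}\ge\theta^i/2.$$
So the convex hull of $P_FK$ contains the ball of radius $\theta^i/2$ in $F$.

Now let $L=P_{F_l(x)}^\perp$. Since $\rho_{l+1}(x)+|x-b|\le2\rho_i(b)$, (1) and (8) give $|Lv|\le2\theta^{i+1}$ on $K$. Hence $|Lv|\le3\theta^{i+1}$ on the convex hull of $P_FK$, which proves (9).

**Step 2: covering.** Call $X\cap\overline B(b,\rho_i(b)/4)$ the *core* of $b\in X_i$. Go through $X_i$ in order of decreasing $\rho_i$, and keep a point unless it lies in the core of a point already kept. The cores of the resulting set $\mathcal N_i$ cover $X_i$. Distinct $b,b'\in\mathcal N_i$ satisfy $|b-b'|>\frac14\max(\rho_i(b),\rho_i(b'))$.

For $b\in\mathcal N_i$, define
$$\chi_{i,b}(x)=\max\big\{0,\min\{1,\ 2-4|x-b|/\rho_i(b)\}\big\}.$$
This function equals $1$ on the core. Where it is positive, $|x-b|<\rho_i(b)/2$ and $\rho_i(x)/\rho_i(b)\in[\frac12,\frac32]$.

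Call $b,b'\in\mathcal N_i$ *neighbors* if their functions are both positive at some sample. The neighbors of $b$ lie within $2\rho_i(b)$ of $b$ and are $\rho_i(b)/12$-separated. They also lie within $2\theta\rho_i(b)$ of the $r$-dimensional space $b+E_b$. So there are at most $C$ of them. In particular, at most $C$ of the functions are positive at any sample.

For $b\in\mathcal N_i$, we will choose a linear map $G_{i,b}:F_i(b)\to\mathbb R^k$ with entries in $[-1,1]$ in fixed orthonormal bases. Set
$$M_x^i=\sum_{j\le i}a_j\sum_{b\in\mathcal N_j}\chi_{j,b}(x)\,G_{j,b}P_{F_j(b)},\qquad M_x=M_x^r.$$
For any such choice,
$$\|M_x^i\|_{\rm HS}\le C,\qquad\|M_x-M_x^i\|_{\rm HS}\le Ca_{i+1},\qquad\|M_x^i-M_y^i\|_{\rm HS}\le C\frac{|x-y|}{\rho_i(x)},\tag{10}$$
where the last bound requires $\rho_i(x)>0$. To check it, we may assume $|x-y|\le\rho_i(x)/2$. A term that is nonzero at $x$ or $y$ then has $\rho_j(b)\ge\rho_i(x)/3$, and $\chi_{j,b}$ is $4/\rho_j(b)$-Lipschitz.

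**Step 3: general position.** We choose the maps level by level so that
$$|M_x^i\xi|\ge\tau_i|\xi|\qquad\text{for all }x\in X_i,\ \xi\in F_i(x).\tag{11}$$
Fix the levels below $i$, and draw the entries of all $G_{i,b}$ independently and uniformly from $[-1,1]$. Call $b\in\mathcal N_i$ *bad* if $|M_x^i\xi|<2\tau_i$ for some $x$ in its core and some unit vector $\xi\in F_i(b)$.

By (8), the core lies within $3\theta\rho_i(b)$ of the $(i-1)$-dimensional space $b+F_{i-1}(b)$. Since $\theta\le\tau_i$, it contains a $C\tau_i\rho_i(b)$-net of size at most $C\tau_i^{1-i}$. The unit sphere of $F_i(b)$ has a $\tau_i$-net of size at most $C\tau_i^{1-i}$. By (10), if $b$ is bad, then $|M_x^i\xi|\le C\tau_i$ for some pair $(x,\xi)$ from these nets.

Fix such a pair and condition on all maps except $G_{i,b}$. Then $M_x^i\xi$ is a constant plus $a_iG_{i,b}\xi$. The $k$ coordinates of $G_{i,b}\xi$ are independent, with densities at most $\sqrt r/2$. Hence
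$$\Pr(b\text{ is bad})\le C\tau_i^{2-2i}(\tau_i/a_i)^k\le C\tau_i/a_i^k=C\lambda.$$
The second inequality uses $k\ge2i-1$, and it is the only place where the target dimension matters.

The Lovász local lemma [23] states that finitely many events of probability at most $p$ can all be avoided if each is independent of the collection of all but $\Delta\ge1$ others, and $4p\Delta\le1$. Whether $b$ is bad depends only on the maps of its neighbors, so we can take $\Delta\le C$. For small $\lambda$, some choice therefore has no bad $b$.

Finally, let $x\in X_i$ lie in the core of $b$. The spaces $F_i(x)$ and $F_i(b)$ have equal dimension, so (9) gives $\|P_{F_i(x)}-P_{F_i(b)}\|\le6\theta$. Since $\theta\le\lambda\tau_i$, (11) follows.

**Step 4: orthonormalization.** Write $M_x=A_x|M_x|$, where $A_x$ is isometric on the range of $M_x^\top$ and zero on its orthogonal complement. We show that $(A_x)$ is the required frame field.

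Let $x\in X_i$, and let $\xi\in F_i(x)$ have norm at most $1$. By (11), $\xi=(M_x^iP_{F_i(x)})^\top w$ for some $w$ with $|w|\le1/\tau_i$. By (9) and (10), $\|M_x-M_x^iP_{F_i(x)}\|\le C\lambda\tau_i$. Thus
$$|\xi-M_x^\top w|\le C\lambda,\qquad|w|\le1/\tau_i.\tag{12}$$

*Lengths.* Given $x$, let $i$ be the largest index with $\rho_i(x)>0$. Then $x\in X_i$, and by (8) every $u_{xy}$ is within $\theta$ of $F_i(x)$. By (12), it is within $C\lambda$ of the range of $M_x^\top$. Hence $|A_xu_{xy}|\ge1-C\lambda$.

*Coherence.* Let $s=|x-y|>0$, and let $i$ be the number of indices $j$ with $\rho_j(x)>s/a_{r+1}$. By (1) and (8), $K(x,s)$ lies within $\theta/a_{r+1}=\lambda$ of $F_i(x)$. If $i=0$, this already gives $\|A_x-A_y\|_{x,s}\le2\lambda$.

Otherwise $x\in X_i$, and (10) gives $\|M_x-M_y\|_{\rm HS}\le C\lambda\tau_i$. We combine the identity
$$(A_x-A_y)|M_x|=M_x-M_y-A_y\big(|M_x|-|M_y|\big)$$
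with the Araki–Yamagami inequality $\big\||S|-|T|\big\|_{\rm HS}\le\sqrt2\|S-T\|_{\rm HS}$ [24]. Since $M_x^\top=|M_x|A_x^\top$, we obtain $\|(A_x-A_y)M_x^\top\|\le C\lambda\tau_i$. By (12), $A_x-A_y$ has norm at most $C\lambda$ on $F_i(x)$. Therefore $\|A_x-A_y\|_{x,s}\le C\lambda$. ∎

### B.4 Proof of Theorem 4

Put $q=r-1$. A *tower* is a sequence of closed manifolds $B_0,\dots,B_q$ in which $B_0$ is a point and $B_i$ is the unit circle bundle of $\mathbb R\oplus L_i$, for a real line bundle $L_i$ over $B_{i-1}$. The tangent bundle of a sphere bundle, plus its radial line, is the sum of the tangent bundle of the base and the vector bundle. Suppressing pullbacks, we get
$$TB_q\oplus\mathbb R\cong\mathbb R\oplus L_1\oplus\dots\oplus L_q.\tag{13}$$

**Step 1: every tower can be made flat.** We show by induction that, for each $\eta>0$, $B_i$ embeds smoothly in a Euclidean space with a smooth unit normal field $\nu$ and a smooth family of $(i+1)$-dimensional subspaces $E_x\ni\nu_x$ such that
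$$\operatorname{dist}(y-x,E_x)\le\eta|y-x|\qquad\text{for all }x,y\in B_i.$$
This is trivial for $i=0$. Take such an embedding of $B_{i-1}$ with parameter $\eta/4$. Realize $L_i$ as a smooth family of lines $L_{i,x}$ in new, orthogonal coordinates. Put $W_x=\mathbb R\nu_x\oplus L_{i,x}$ and
$$B_i=\{x+t\xi:x\in B_{i-1},\ \xi\in W_x,\ |\xi|=1\},\qquad\nu_{x+t\xi}=\xi,\qquad E_{x+t\xi}=E_x\oplus L_{i,x}.$$
For small $t$, this is an embedded submanifold of a tubular neighborhood, $\xi$ is normal to it, and the projection to $B_{i-1}$ is $2$-Lipschitz.

By smoothness and compactness, every unit vector $\zeta\in W_y$ is within $C'|x-y|$ of $W_x$, where $C'$ does not depend on $t$. So the secant from $x+t\xi$ to $y+t\zeta$ is within $(\eta/4+C't)|x-y|$ of $E_{x+t\xi}$. Taking $C't\le\eta/4$ completes the induction.

**Step 2: a tower with a large dual class.** All cohomology has $\mathbb Z_2$ coefficients. We use the projective bundle theorem [25]. If $E$ has rank $m$ over $B$, then $H^*(P(E))$ is free over $H^*(B)$ with basis $1,a,\dots,a^{m-1}$, and
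$$\sum_{j=0}^m w_j(E)a^{m-j}=0.$$
Here $a$ is the first Stiefel–Whitney class of the tautological line bundle. Write $\bar w=w^{-1}$. The relation implies that the coefficient of $a^{m-1}$ in $a^{m-1+j}$ is $\bar w_j(E)$.

Both $B_i$ and $P(\mathbb R\oplus L_i)$ are fiberwise one-point compactifications of $L_i$. So $H^*(B_i)$ is free over $H^*(B_{i-1})$ with basis $1,c_i$, where $c_i^2=w_1(L_i)c_i$.

Suppose first that $q$ is a power of two, and put $m=q-1$. Choose $L_1$ trivial and $w_1(L_i)=c_{i-1}$ for $i\ge2$. By (13), $\bar w_m(TB_q)$ is the sum of all monomials $c_1^{p_1}\cdots c_m^{p_m}$ of degree $m$.

If $p_1+\dots+p_i>i$ for some $i$, the monomial vanishes because $\dim B_i=i$. Otherwise, repeated use of $c_i^p=c_{i-1}^{p-1}c_i$, starting from $i=m$, reduces it to $c_1\cdots c_m\ne0$. The number of these exponent sequences is the Catalan number $\frac1{m+1}\binom{2m}m$, which is odd when $m+1$ is a power of two. Hence $\bar w_{q-1}(TB_q)\ne0$.

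For general $q$, take the product of these towers over the powers of two in the binary expansion of $q$. This product $B$ is again the top of a tower, and the Künneth formula gives
$$\bar w_{q-\alpha(q)}(TB)\ne0.\tag{14}$$

Embed $B$ as in Step 1, with $\eta$ small in terms of $r,N,\delta$. Then choose $s>0$ sufficiently small, and afterwards $h>0$ sufficiently small. Let $X$ be a finite $h$-dense subset of $B$. It is $(r,\eta)$-flat, which gives the first property.

**Step 3: small subsets embed in $\mathbb R^r$.** For samples $x,y$, matching principal vectors gives an isometry $R:E_y\to E_x$ with $|Rw-w|\le\sqrt2\,|P_{E_x}^\perp w|$. Hence
$$|RP_{E_y}v-P_{E_x}v|\le3\big(|P_{E_x}^\perp v|+|P_{E_y}^\perp v|\big)\qquad\text{for all }v.$$

Given at most $N$ samples, take a minimum spanning tree on them. At the root $x$, let $A_x$ be $P_{E_x}$ followed by an isometry onto $\mathbb R^r$. For a child $y$ of any vertex $x$, set $A_y=A_xRP_{E_y}$. Then $\|A_x-A_y\|_{x,|x-y|}\le6\eta$ on tree edges.

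Any two of the samples $x,y$ are joined by fewer than $N$ tree edges, each of length at most $|x-y|$. By (1), $(A_x)$ is a $6N^2\eta$-frame field on the subset. Lemma 2 gives the second property.

**Step 4: the whole set needs more dimensions.** Let $g:X\to\mathbb R^k$ have angle error at most $1/100$, with bearings $v_{xy}$. Since $|v_{xy}-v_{xz}|^2\le|u_{xy}-u_{xz}|^2+0.02$, we have
$$|u_{xy}-u_{xz}|\le0.05\quad\Longrightarrow\quad|v_{xy}-v_{xz}|\le0.15.\tag{15}$$
By antisymmetry, the same holds for bearings with a common second index.

Let $(\psi_x)_{x\in X}$ be a continuous partition of unity on $B$, with $\psi_x$ supported within $2h$ of $x$. For $p,p'\in B$ with $|p-p'|\ge s$, put
$$V(p,p')=\sum_{x,y}\psi_x(p)\psi_y(p')v_{xy}.$$
This is continuous and antisymmetric. Applying (15) twice shows that any two bearings occurring in the sum are within $0.3$ of each other. So $|V|^2\ge0.95$.

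Let $\bar p$ be the antipode of $p$ in the last circle fiber, so that $\bar p-p$ is normal to $B$ at $p$. For a unit tangent vector $\xi$ at $p$, define
$$\Lambda(p)=V(p,\bar p),\qquad\Phi(p,\xi)=V\big(\exp_p(-s\xi),\exp_p(s\xi)\big).$$
The inner product $\langle\Phi,\Lambda\rangle$ is an average of terms $\langle v_{xy},v_{x'z}\rangle$, where $x,y,x',z$ are within $2h$ of $\exp_p(-s\xi),\exp_p(s\xi),p,\bar p$, respectively.

By the choice of $s$ and $h$, we have $|\langle u_{xy},u_{xz}\rangle|\le0.04$ and $|u_{xz}-u_{x'z}|\le0.05$. By (15), each term has absolute value at most $0.04+0.01+0.15=0.2$. So $\Phi(p,\xi)$ and $\Lambda(p)$ are linearly independent.

On the unit sphere bundle of $TB\oplus\mathbb R$, consider
$$(p,\xi,c)\longmapsto|\xi|\,\Phi(p,\xi/|\xi|)+c\,\Lambda(p),$$
where the first term is zero for $\xi=0$. This map is continuous, nowhere zero, and odd on each fiber. It induces a map $P(TB\oplus\mathbb R)\to\mathbb{RP}^{k-1}$ that pulls the generator of $H^1$ back to $a$. Thus $a^k=0$.

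The bundle $TB\oplus\mathbb R$ has rank $r$, so (14) gives $a^{r-1+q-\alpha(q)}\ne0$. We conclude that
$$k\ge r+q-\alpha(q)=2r-1-\alpha(r-1).\qquad∎$$
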